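# Learning a Regime Library Online: a Memory Wall at $KD^2$ Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

A stream that visits $K$ categorical regimes on $D$ symbols in $R$ blocks can be predicted with regret $\tilde O(KD+R)$. Each regime is paid for once, and each return is nearly free. Storing the regimes takes $\tilde O(KD)$ bits. We determine how much memory it takes to *learn* them at this rate when visits may be short. For polynomially related $K$ and $D$, the answer is $K^{1\pm o(1)}D^2$ bits. A replay buffer of that size attains the rate on every stream. With $K^{1-\eta}D^2$ bits, every learner can be made to pay $K^{\Omega(1)}$ per block for $K^{2-\eta}D$ blocks, even with unlimited computation and supplied boundaries. The core is a threshold theorem for spherical Gaussian mixtures. Up to subpolynomial factors, a one-pass algorithm that finds a component of weight $p$ in dimension $d$ needs either the $d/p^2$ samples of the spectral method or $d^2/p$ bits, enough to store a statistically sufficient data set.

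The result has three limits. (i) It concerns visits too short to estimate a regime, and tolerances $\varepsilon\le D^{-1/2}$. (ii) It locates the wall up to a subpolynomial factor. (iii) The upper bound uses supplied boundaries and unrestricted computation. With hidden boundaries, any memory budget independent of the horizon leaves a cost of $\Omega(\sqrt D)$ per recurrence.

## 1 Introduction

When a stream keeps returning to a few regimes, a learner should pay for each of them once. Lou [1] makes this precise for categorical streams. Estimating a regime to total variation $\varepsilon$ takes order $D/\varepsilon^2$ symbols, whereas picking it out of a stored library takes a number independent of $D$. On this basis a learner that keeps $\Theta(KD)$ numbers ties a Bayesian baseline.

That account starts from a first visit long enough to estimate the regime. If visits are shorter, the library must be assembled from fragments whose regimes are unknown. We call this task *discovery*. Discovery costs almost nothing statistically, since a Bayesian mixture over libraries has regret $\tilde O(KD+R)$ for any block lengths. We ask whether a learner can do as well with a state about the size of the library it is building.

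**What we claim.** It cannot: the necessary memory is larger by a factor of about $D$. Write a regret guarantee as $A+BR$, with *cold cost* $A$ and *recurrence cost* $B$. Take $K$, $D$ and the horizon polynomially related, and require $B=K^{o(1)}$.

| Memory in bits | Cold cost | Source |
|---|---|---|
| $KD^2\,\mathrm{polylog}$ | $\tilde O(KD)$ is attained | Theorem 1 |
| at most $K^{1-\eta}D^2$, for any fixed $\eta>0$ | $K^{2-o(1)}D$ is necessary | Theorem 3, Corollary 1 |

Thus an arbitrarily small polynomial shortfall in memory multiplies the cold cost by almost $K$. The lower bound uses no complexity assumption and places no restriction on what the state encodes.

**What we do NOT claim.** We do not contradict the bound of [1] for long first visits. We do not show that cold cost $K^2D$ is attainable below the wall on every categorical stream, although the corresponding rate is tight for the Gaussian problem in §4. We make no claim about running time.

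## 2 Setup

Logarithms are natural. The letters $c,C$ denote positive absolute constants unless stated otherwise.

**Definition 1 (Stream and costs).** There are at most $K$ regimes, each a distribution on $D$ symbols, at pairwise total variation at least $\Delta$. A fixed schedule divides $T$ steps into $R$ blocks and assigns a regime to each block. Consecutive blocks may share a regime. Symbols are drawn independently from the current regime $\theta_{(t)}$.

The learner announces a distribution $\hat p_t$ before each symbol. Following [1], $\mathrm{Cost}_\varepsilon$ sums, over blocks, the number of steps before the first prediction within total variation $\varepsilon$ of the block's regime. A block with no such prediction contributes its length. The regret is
$$\mathrm{Reg}=\mathbb E\sum_t \mathrm{KL}(\theta_{(t)}\|\hat p_t).$$
By Pinsker's inequality, $\mathrm{Reg}\ge2\varepsilon^2\,\mathbb E\,\mathrm{Cost}_\varepsilon$.

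**Definition 2 ($M$-bit learner).** The learner carries a state in $\{0,1\}^M$ between steps. Its update and prediction rules are arbitrary. They may depend on the time, on $K,D,T$, and on a free read-only random seed.

**Assumptions.** The following table records where each restriction is used.

| Restriction | Used in |
|---|---|
| block boundaries are supplied | Theorems 1 and 3; dropped in Theorem 4 |
| small tolerance and short blocks | the hard streams of Theorem 3 |
| separation and interior support | never needed; the hard streams satisfy both |

## 3 The replay primitive

**Theorem 1 (Replay attains the library rate).** With supplied boundaries, a learner with $O(KD^2\log^2(DT))$ bits achieves, on every stream,
$$\mathrm{Reg}\le 2KD\log(DT)+R(2+\log K)+3 .$$

The learner keeps the histograms of about $KD\log(DT)$ randomly chosen blocks. It predicts from the posterior over libraries given those blocks. The rest of the paper shows that this much memory is essentially necessary.

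## 4 Bounded-memory discovery and its tightness

We first isolate the discovery of one regime in a Gaussian model.

**Definition 3 (Rare component).** Let $a\ge1$ and $0<p<1$, and let $\mu$ be uniform on the unit sphere of $\mathbb R^d$. Given $\mu$, the rows $x_1,x_2,\dots$ of a matrix $X$ are independent with law
$$(1-p)N(0,I)+\tfrac p2N(a\mu,I)+\tfrac p2N(-a\mu,I).$$
An $M$-bit algorithm computes states $\sigma_i=f_i(\sigma_{i-1},x_i)\in\{0,1\}^M$.

Under the *null*, $X$ has the standard Gaussian law $\gamma$ and is independent of $\mu$. We write $\mathbb P_0$ for null probabilities, $\mathbb E_0$ for integration against $\gamma$, and $\mathbb E_\mu$ for the average over $\mu$. Row $i$ has likelihood ratio $1+y_i$, where
$$y_i=p\big(e^{-a^2/2}\cosh(at_i)-1\big),\qquad t_i=\langle\mu,x_i\rangle .$$

Let $e_j$ be the $j$th elementary symmetric polynomial. We measure how much of a function $F(\mu,X)$ survives compression to $M$ bits by the seminorm
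$$\|F\|_M=\sup_{\varphi}\ \mathbb E_\mu\sum_{\sigma}\big|\mathbb E_0[\mathbf 1\{\varphi(X)=\sigma\}F]\big|,$$
where $\varphi$ ranges over all measurable maps into $\{0,1\}^M$.

### 4.1 From a stream to a single compression

**Lemma 1 (First passage).** For every $k\ge1$ and every $g(\mu,\sigma)\in[0,1]$,
$$\Big|\mathbb E\,g(\mu,\sigma_n)-\mathbb E_\mu\mathbb E_0\Big[g(\mu,\sigma_n)\sum_{j<k}e_j(y_1,\dots,y_n)\Big]\Big|\le\sum_{t=1}^n\|y_t\,e_{k-1}(y_1,\dots,y_{t-1})\|_M .$$

This is the only place where sequential access is used. To reach a degree above $k$, evidence must pass through the memory at degree exactly $k$. It therefore suffices to show that no $M$-bit summary retains $e_k(y)$.

### 4.2 What one compression retains

Fix an even $m\ge2$ and split $y_i=p(u_i+h_i)$, where
$$u_i=\sum_{0<j<m,\ j\text{ even}}\frac{a^j\mathrm{He}_j(t_i)}{j!}$$
and $\mathrm{He}_j$ is the probabilists' Hermite polynomial. The low parts $u_i$ cancel across rows until $n$ nears the spectral threshold. The remainders $h_i$ are controlled by memory. A summary can store linear combinations of rows, so we need a decomposition that allows for this.

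Given $\beta>0$, call a probability measure $\nu$ on $\mathbb R^{n\times d}$ *$r$-pinned* if some orthogonal projection $P$ on $\mathbb R^n$, of rank at most $r$, has two properties:

- $PX$ is constant $\nu$-almost surely.
- For every unit $w\in\ker P$, the law of $X^\top w$ has density at most $e^{2\beta}$ with respect to $N(0,I_d)$.

**Lemma 2 (Pinning).** Let $r\ge0$ be an integer, $0\le f\le1$, and $\pi=\mathbb E_0f\ge e^{-r\beta}$. Then $f\gamma$ is the sum of a nonnegative mixture of $r$-pinned measures and a measure of mass at most $(r+1)e^{-\beta}\pi$.

The next two statements assume, for a sufficiently large absolute $C_1$,
$$n\ge3,\qquad \Gamma\ge a,\qquad \beta:=d/\Gamma^4\ge C_1k\log n. \tag{1}$$

**Lemma 3 (Remainders).** Put $N=M/\beta+3k+n\Gamma^{1-m}$. For any set of at most $n$ rows and $0\le j\le k$,
$$\|e_j(h)\|_M\le C^{mk}\frac{(a^mN)^j}{j!}.$$

**Proposition 1 (Level-$k$ inequality).** For any set of at most $n$ rows,
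$$\|e_k(y)\|_M\le\left[\big(Ca\sqrt{\log n}\big)^m\,p\left(\sqrt{\frac nk}+\frac{M}{\beta k}+\frac{n\Gamma^{1-m}}k\right)\right]^k .$$

We will take $\beta$ and $k$ slightly below $d$. The first term then gives the sample threshold $d/p^2$, and the second gives the memory threshold $d^2/p$. The third is removed by the choice of $m$.

**Theorem 2 (Discovery threshold).** There is an absolute $C_*$ with the following property. Let $n\ge3$, $\lambda\ge C_*a^2\log n$ and $\Gamma\ge\lambda\exp\sqrt{\log(1/p)\log\lambda}$. Suppose
$$d\ge\Gamma^6,\qquad n\le\frac{d}{p^2\Gamma^{12}},\qquad M\le\frac{d^2}{p\,\Gamma^{12}}.$$
Let $\sigma$ be the state of an $M$-bit algorithm after at most $n$ rows, and let $x$ be a fresh draw from $N(\pm a\mu,I)$. Then every event $\mathcal E$ concerning $(\mu,\sigma,x)$ satisfies
$$\mathbb P(\mathcal E)\le e^{-\Gamma/4}+e^{d/\Gamma^4}\sqrt{\mathbb P_0(\mathcal E)},$$
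where $x$ is also standard Gaussian under the null. In particular, a unit vector $\hat\mu(\sigma)$ has $|\langle\hat\mu,\mu\rangle|\ge1/2$ with probability at most $e^{-\Gamma/4}+e^{-cd}$.

**Remark 1 (Both thresholds are tight).** Let $1/p$ be polynomially related to $d$, and let $C\log(2/p)\le a^2\le d^{o(1)}$. One can then take $\Gamma=d^{o(1)}$. Two known algorithms match Theorem 2.

- The covariance is $I+pa^2\mu\mu^\top$. Oja's algorithm therefore finds $\mu$ from $\tilde O(d/p^2)$ rows while keeping $O(d)$ numbers [2].
- The halfspace $\{\langle w,x\rangle\ge a\}$ has probability at least $p/4$ for $w=\mu$, and at most $e^{-a^2/8}$ for unit $w$ with $|\langle w,\mu\rangle|\le1/2$. By relative VC bounds, storing $\tilde O(d/p)$ rows and selecting the fullest such halfspace succeeds with $\tilde O(d^2/p)$ numbers.

So raising the memory from $d$ numbers to almost $d^2/p$ does not improve the sample exponent.

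## 5 The memory separation

**Theorem 3 (Memory wall).** There is an absolute $C_0$ with the following property. Let $K\ge3$, let $D$ be even, and let $e^{-\sqrt D}\le\varepsilon\le D^{-1/2}$ and $\ell\ge C_0\log(KD)$. Put
$$\Lambda=\Big(\ell^2\exp\sqrt{2\log K\log\ell}\Big)^{13},$$
and suppose
$$\Lambda\le D,\qquad M\le KD^2/\Lambda,\qquad R\le K^2D/\Lambda .$$
For every $M$-bit learner with supplied boundaries, there is a stream of $R$ blocks of length $L=\lceil\ell/\varepsilon^2\rceil$ on which
$$\mathbb E\,\mathrm{Cost}_\varepsilon\ge RL/3,\qquad \mathrm{Reg}\ge 2R\ell/3 .$$
Its regimes have $\Delta>3\varepsilon$ and all probabilities in $[1/(2D),2/D]$. The conclusion holds even if memory is unrestricted inside each block.

A learner that was given the library would recover in $O(\log K/\varepsilon^2)$ expected steps per block. The bounded learner spends a third of the stream unrecovered, although the regimes may each have been visited almost $KD$ times.

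**Corollary 1 (Location of the wall).** Fix $c_0>0$ and $\eta\in(0,1)$, and let $K=\lceil D^{c_0}\rceil$. There is $c=c(c_0,\eta)>0$ such that the following hold for large even $D$ and horizons $T\le(KD)^2$.

1. With $O(KD^2\log^2(KD))$ bits, regret $O(KD\log(KD)+R\log K)$ is attainable on all streams.
2. With at most $K^{1-\eta}D^2$ bits, any guarantee $\mathrm{Reg}\le A+BR$ for all streams has $B\ge K^c/3$ or $A\ge K^{2-\eta}D$.

Hence the least memory that gives regret $K^{o(1)}(KD+R)$ is $K^{1\pm o(1)}D^2$.

## 6 Related work and differentiation

**Recurring regimes.** The model and recovery cost come from [1]. The structure of paying once and then switching goes back to Bousquet and Warmuth [3] for finitely many experts. Herbster, Pasteris and Tse [4] treat kernel classes, and Gafni, Iyengar and Zeevi [5] treat recurring scalar means with hidden boundaries. These works do not determine the memory needed. Chen, Papadimitriou and Peng [6] show that continual PAC learning can require memory linear in the number of tasks. Our bound exceeds the size of all the task models together by a factor of about $D$.

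**Memory and samples.** The closest bounds constrain the product $nM$. They include Dudeja and Hsu [7] for tensor PCA and non-Gaussian components, Brown, Bun and Smith [8] for learning with subpopulations, and Garg, Hastings, Pabbaraju and Sharan [9] for planted structures, among them rare Gaussian components with sparse means.

A product bound cannot give Theorem 2. Oja's algorithm has $nM$ of order $d^2/p^2$, up to logarithms. At $n\approx d/p$, a product bound therefore certifies at most $M\approx d/p$, which is the size of the library.

Quadratic memory bounds are known for parity learning [10] and, with an extra factor of the inverse bias, for noisy parity [11]. The recent preprint [12] proves single-pass bounds for non-Gaussian component analysis, including mixtures built by quadrature to match many Gaussian moments. Our mixture has identity covariances and already differs from the null in its second moment.

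**Statistical and spectral thresholds.** Clustering with many components is statistically possible below the spectral threshold [13], and there is low-degree evidence of computational hardness in high dimension [14]. Theorem 2 proves such a gap unconditionally for one-pass algorithms and finds the memory at which it closes.

**Ingredients.** The identity behind Lemma 1 is the decomposition Forbes and Kelley [15] use for branching programs, applied here to a likelihood ratio. For $k=1$ it is the usual hybrid argument. Truncation by the number of rows is the samplewise degree of [16]. Lemma 2 is a linear-subspace version of the presampling and dense-source decompositions of [17, 18]. Splitting rows at random is classical decoupling. Gaussian cloning appears in [19], and the sampling argument in Theorem 1 is that of label-efficient prediction [20]. The main new step is Lemma 3, together with its use in Proposition 1.

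## 7 Threats and scope

Supplied boundaries only strengthen Theorem 3. They are essential for Theorem 1, as a simpler argument of the needle type (compare [9]) shows.

**Theorem 4 (Hidden boundaries).** Let $D$ be even and large, and let $M,W\ge1$ be integers. For every $M$-bit learner without supplied boundaries, there is a stream with two regimes, $\Delta=1/4$, at most $2W+1$ blocks and $T=O(MW^3\sqrt D)$ on which
$$\mathbb E\,\mathrm{Cost}_{1/10}\ge2W\sqrt D.$$
With unrestricted memory, regret $O(D\log(DT)+W\log T)$ is attainable on all such streams.

The impossibility result in [1] needs regimes that nearly overlap. This one holds at constant separation.

**Remark 2 (Tolerance).** Some restriction on $\varepsilon$ in Theorem 3 is unavoidable. A block of length $L$ can be stored in $O(L\log D)$ bits, so the buffer of Theorem 1 shrinks to $\tilde O(KD\min\{D,L\})$ bits. For constant $\varepsilon$ and polylogarithmic $\ell$, this is library size. We do not locate the wall at intermediate tolerances. Corollary 1 is about regret and has no tolerance parameter.

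**Remark 3 (Constants).** The exponents in $\Lambda$ are not optimized. The results are asymptotic and give no useful numerical bound for small alphabets.

## References

1. J. Lou. Gradient-free warm-start library recovery: an amortized-regret separation. arXiv:2606.21253.
2. P. Jain, C. Jin, S. Kakade, P. Netrapalli, A. Sidford. Streaming PCA: matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. COLT 2016.
3. O. Bousquet, M. Warmuth. Tracking a small set of experts by mixing past posteriors. JMLR, 2002.
4. M. Herbster, S. Pasteris, L. Tse. Online multitask learning with long-term memory. arXiv:2008.07055.
5. T. Gafni, G. Iyengar, A. Zeevi. Data reuse in non-stationary learning. arXiv:2610.10340.
6. X. Chen, C. Papadimitriou, B. Peng. Memory bounds for continual learning. FOCS 2022.
7. R. Dudeja, D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526.
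8. G. Brown, M. Bun, A. Smith. Strong memory lower bounds for learning natural models. arXiv:2206.04743.
9. S. Garg, J. Hastings, C. Pabbaraju, V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.
10. R. Raz. Fast learning requires good memory. FOCS 2016.
11. S. Garg, P. Kothari, P. Liu, R. Raz. Memory-sample lower bounds for learning parity with noise. RANDOM 2021.
12. Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.
13. J. Banks, C. Moore, R. Vershynin, N. Verzelen, J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. IEEE Trans. Inf. Theory, 2018.
14. B. Even, C. Giraud, N. Verzelen. Computation-information gap in high-dimensional clustering. COLT 2024.
15. M. Forbes, Z. Kelley. Pseudorandom generators for read-once branching programs, in any order. FOCS 2018.
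16. M. Brennan, G. Bresler, S. Hopkins, J. Li, T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. COLT 2021.
17. D. Unruh. Random oracles and auxiliary input. CRYPTO 2007.
18. M. Göös, S. Lovett, R. Meka, T. Watson, D. Zuckerman. Rectangles are nonnegative juntas. SIAM J. Comput., 2016.
19. M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT 2018.
20. N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Minimizing regret with label efficient prediction. IEEE Trans. Inf. Theory, 2005.
21. R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
22. S. Janson. *Gaussian Hilbert Spaces*. Cambridge, 1997.
23. G. N. Watson. *A Treatise on the Theory of Bessel Functions*, Chapter XV. Cambridge, 1944.

## Appendix A. Proofs

We use three standard facts. For complex vectors, $b\cdot b=\sum_i b_i^2$, without conjugation.

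**(F1)** [21] For $g\sim N(0,I_d)$, we have $\mathbb P(|\,|g|^2/d-1|>t)\le2e^{-cd\min(t,t^2)}$. The unit sphere of $\mathbb R^k$ has a $1/4$-net of size at most $9^k$. The operator norm of a matrix is at most twice the largest absolute value of its bilinear form on that net. For a symmetric matrix the quadratic form suffices.

**(F2)** [22] A polynomial $f$ of degree at most $j$ in Gaussian variables has $\|f\|_q\le q^{j/2}\|f\|_2$ for $q\ge2$.

**(F3)** [23] For $b\in\mathbb C^d$, we have $\mathbb E_\mu e^{b\cdot\mu}=\prod_i(1+b\cdot b/z_i^2)$, where the $z_i$ are the positive zeros of the Bessel function $J_{d/2-1}$. They satisfy $\sum z_i^{-2}=1/(2d)$ and $\sum z_i^{-4}=1/(2d^2(d+2))$. Since $|1+z|\le\exp(\mathrm{Re}\,z+|z|^2/2)$, this gives
$$|\mathbb E_\mu e^{b\cdot\mu}|\le\exp\Big(\frac{\mathrm{Re}(b\cdot b)}{2d}+\frac{|b\cdot b|^2}{4d^3}\Big).$$
For real $b$ it gives $\mathbb E_\mu e^{b\cdot\mu}\le e^{|b|^2/2d}$.

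### Proof of Theorem 1

Let $\mathcal Q$ consist of the distributions proportional to vectors in $\{1,\dots,DT\}^D$. Replacing $\theta(x)$ by $\max\{1,\lceil DT\theta(x)\rceil\}$ and normalizing gives $\tilde\theta\in\mathcal Q$ with $\theta\le(1+1/T)\tilde\theta$.

Put $H=\lceil KD\log(DT)\rceil\ge\log|\mathcal Q^K|$. For a library $\Theta\in\mathcal Q^K$ and a string $x$, let
$$P_\Theta(x)=\frac1K\sum_j\prod_t\theta_j(x_t).$$
This depends only on the histogram of $x$. Predicting each block with the rounded true library $\Theta^*$ has regret at most $R\log K+1$.

Epoch $i=0,1,\dots$ consists of $H$ groups of $2^i$ consecutive blocks and starts with an empty buffer. In group $g$, select one block $x^g$ uniformly at random, and add its histogram to the buffer when the group ends. Treat blocks beyond the end of the stream as empty.

Throughout group $g$, predict each block by the sequential conditionals of $Q_g$, the average of $P_\Theta$ with weights proportional to $\prod_{g'<g}P_\Theta(x^{g'})$. Then
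$$\prod_gQ_g(x^g)=|\mathcal Q^K|^{-1}\sum_\Theta\prod_gP_\Theta(x^g)\ge e^{-H}\prod_gP_{\Theta^*}(x^g).$$
The selection in group $g$ is independent of the data and of $Q_g$. Taking logarithms and expectations, the expected excess loss over $P_{\Theta^*}$ on all blocks of epoch $i$ is at most $2^iH$.

If $I$ is the last epoch, then $(2^I-1)H<R$, so the total excess is at most $2(R+H)$. The state consists of at most $H+2$ histograms and a block counter. ∎

### Proof of Lemma 1

Group the monomials of degree at least $k$ by their $k$th index:
$$\prod_{i\le n}(1+y_i)=\sum_{j<k}e_j(y)+\sum_{t=1}^ny_t\,e_{k-1}(y_1,\dots,y_{t-1})\prod_{i>t}(1+y_i).$$
Multiply by $g(\mu,\sigma_n)$ and integrate under the null. In the $t$th term, $\prod_{i>t}(1+y_i)$ is a probability density for the later rows. Integrating those rows replaces $g(\mu,\sigma_n)$ by a function $g_t(\mu,\sigma_t)\in[0,1]$. The term therefore equals
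$$\mathbb E_\mu\sum_\sigma g_t(\mu,\sigma)\,\mathbb E_0[\mathbf 1\{\sigma_t=\sigma\}\,y_te_{k-1}],$$
whose absolute value is at most the stated seminorm.

The argument applies to any model whose observations are independent given $\mu$, with likelihood ratios $1+y_i$. ∎

### Proof of Lemma 2

We use induction on $r$, for all $n$. The case $n=0$ is trivial. Fix a dense sequence $w_1,w_2,\dots$ of unit vectors. Starting from $f_0=f$, define
$$g_i(z)=\mathbb E_0[f_{i-1}\mid X^\top w_i=z],\qquad f_i=f_{i-1}\mathbf 1\{g_i(X^\top w_i)\le e^\beta\pi\}.$$
Let $f_\infty$ be the decreasing limit. The image of $f_\infty\gamma$ under $X\mapsto X^\top w$ is at most $e^\beta\pi\,N(0,I_d)$ for each $w=w_i$. Testing against bounded continuous functions extends this to every unit $w$.

If $\mathbb E_0f_\infty\ge e^{-\beta}\pi$, the normalization of $f_\infty\gamma$ is $0$-pinned. Otherwise discard it, losing mass at most $e^{-\beta}\pi$.

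The removed piece $(f_{i-1}-f_i)\gamma$ is a mixture, over those $z$ with $g_i(z)>e^\beta\pi$, of the restrictions of $f_{i-1}$ to the fibers $\{X^\top w_i=z\}$. For $r=0$ there is no such $z$, because $g_i\le1$.

For $r\ge1$, each fiber is a standard Gaussian copy of $\mathbb R^{(n-1)\times d}$, on which $f_{i-1}$ has mean $g_i(z)>e^{-(r-1)\beta}$. Apply the induction hypothesis on the fiber and add $w_i$ to the range of $P$. All fibers together discard mass at most $re^{-\beta}\pi$. The construction uses fixed countable families of directions, so it is measurable in $z$. ∎

### Proof of Lemma 3

**Step 1: remainders as derivatives.** For $w\in\mathbb C^n$, let $G_w=\exp(w^\top X\mu-w\cdot w/2)$. Apply Taylor's formula with integral remainder to $z\mapsto e^{zt_i-z^2/2}$ at $z=\pm a$ and average. This gives
$$h_i=a^m\,\mathbb E_{s_i}\Big[\frac1{m!}\,\partial_z^m e^{zt_i-z^2/2}\Big|_{z=s_i}\Big],$$
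where $s_i$ is symmetric and $|s_i|/a$ has density $m(1-z)^{m-1}$ on $[0,1]$.

For a set $S$ of $j$ rows, write $\mathbf m=(m,\dots,m)\in\mathbb N^S$. Take $s$ and $\omega$ supported on $S$, with the $s_i$ independent. Then
$$\prod_{i\in S}h_i=a^{mj}\,\mathbb E_sF_{S,s},\qquad F_{S,s}=[\omega^{\mathbf m}]\,G_{s+\omega}=G_s\prod_{i\in S}\frac{\mathrm{He}_m(t_i-s_i)}{m!}.$$
Under $G_s\gamma$, the variables $t_i-s_i$ are independent standard Gaussians. Hence
$$\mathbb E_0[F_{S,s}^2/G_s]\le1,\qquad\mathbb E_0|F_{S,s}|\le1. \tag{2}$$

For a finite measure $\nu$, define
$$V(\nu)=\sum_{|S|=j}\mathbb E_s\mathbb E_\mu\Big|\int F_{S,s}\,d\nu\Big|.$$
This functional is subadditive over mixtures. It suffices to prove, for every $M$-bit map $\varphi$, that
$$\sum_\sigma V(\mathbf 1\{\varphi=\sigma\}\gamma)\le C^{mk}N^j/j!.$$
Put $r=\lceil M/\beta\rceil+1$, so that $r+k+n\Gamma^{1-m}\le N$. If $r>n$, the claim follows from (2). Assume $r\le n$.

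**Step 2: reduction to pinned measures.** Put $\delta=\Gamma^{-2}$, so that $d\delta^2=\beta$. Let $\mathcal G$ be the event that $\|X_SX_S^\top/d-I\|\le\delta$ for all $|S|\le k$. By (F1) and (1), $\gamma(\mathcal G^c)\le e^{-c\beta}$.

Apply Lemma 2 to each function $\mathbf 1\{\varphi=\sigma\}\mathbf 1_{\mathcal G}$ whose mean is at least $e^{-r\beta}$. The other states have total mass at most $2^Me^{-r\beta}\le e^{-\beta}$ inside $\mathcal G$. We obtain pinned measures concentrated on $\mathcal G$, of total weight at most one, together with discarded pieces. The discarded pieces sum to $f\gamma$, where $0\le f\le1$ and
$$\mathbb E_0f\le e^{-c\beta}+(n+2)e^{-\beta}\le n^{-4k}.$$

Since $|s|^2\le k\Gamma^2$ and $k\le\beta$, (F3) gives
$$\mathbb E_0(\mathbb E_\mu G_s)^2=\mathbb E_{\mu,\mu'}e^{|s|^2\langle\mu,\mu'\rangle}\le e^{|s|^4/2d}\le e^k.$$
By (2) and two applications of Cauchy–Schwarz,
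$$\mathbb E_\mu\mathbb E_0[f|F_{S,s}|]\le(\mathbb E_\mu\mathbb E_0[fG_s])^{1/2}\le(e^k\,\mathbb E_0f)^{1/4}\le e^kn^{-k}.$$
Summing over $S$, the discarded pieces contribute at most $e^k/j!$. It remains to bound $V(\nu)$ for one $r$-pinned $\nu$ concentrated on $\mathcal G$.

**Step 3: Gram matrices.** Fix $S$ and $s$, and let $Q=I-P$. Write $X_S=Y+Z$, where $Y=(PX)_S$ is constant and $Z=(QX)_S$. Let $P_S,Q_S$ denote principal submatrices.

For fixed $w\in\mathbb R^S$, the law of $Z^\top w=X^\top Qw$ is at most $e^{2\beta}N(0,|Qw|^2I_d)$. By (F1), the Gaussian tail bound and $k\le\beta$, each of the events
$$\|ZZ^\top/d-Q_S\|>t,\qquad \|ZH^\top\|>t\sqrt d\,\|H\| \tag{3}$$
has $\nu$-probability at most $\exp(C\beta-cd\min(t,t^2))$. Here $H\in\mathbb R^{S\times d}$ is any fixed matrix.

Take $H=Y$ and let $t$ be a large constant multiple of $\delta$. Then with positive $\nu$-probability $X$ lies in $\mathcal G$ and avoids both events. For such an $X$ we have $\|Z\|\le C\sqrt d$, hence $\|Y\|\le C\sqrt d$. The identity
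$$YY^\top=X_SX_S^\top-ZZ^\top-ZY^\top-YZ^\top$$
then gives $\|YY^\top/d-P_S\|\le C\delta$. These two conclusions concern the constant matrix $Y$, so they always hold. It follows that $\|Z\|\le C\sqrt d$ almost surely.

Let $Z'$ be an independent copy of $Z$. Let $\zeta$ be the largest operator norm among
$$\frac{YY^\top}d-P_S,\quad\frac{ZZ^\top}d-Q_S,\quad\frac{Z'Z'^\top}d-Q_S,\quad\frac{ZY^\top}d,\quad\frac{Z'Y^\top}d,\quad\frac{ZZ'^\top}d .$$
Then $\zeta\le C$ almost surely. Applying (3), conditionally on $Z'$ for the last matrix, gives
$$\mathbb P(\zeta>z\delta)\le e^{C\beta-cz^2\beta}\qquad(z\ge C).$$
Since $k\le\beta$, integrating this tail shows that for every constant $A$,
$$\mathbb E\,e^{Ak\zeta/\delta}\le e^{C_Ak}. \tag{4}$$

**Step 4: a weighted second moment.** The pinned part may carry substantial information about $\mu$, so we divide it out. Define
$$\tau(\mu)=\exp\big(s^\top Y\mu-s^\top P_Ss/2\big),\qquad\mathcal K(\omega,\omega')=\mathbb E_\mu\frac{\int G_{s+\omega}\,d\nu\ \int G_{s+\omega'}\,d\nu}{\tau(\mu)}.$$
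The function $\mathcal K$ is entire, because $X_S$ is bounded under $\nu$. By (F3) and Step 3, $\mathbb E_\mu\tau\le e^{C\delta|s|^2}\le e^{Ck}$. Cauchy–Schwarz gives
$$\Big(\mathbb E_\mu\Big|\int F_{S,s}\,d\nu\Big|\Big)^2\le e^{Ck}\,[\omega^{\mathbf m}\omega'^{\mathbf m}]\,\mathcal K. \tag{5}$$

Let all $|\omega_i|,|\omega_i'|\le\Gamma$. Put $w=s+\omega$, $w'=s+\omega'$ and $w_0=s+\omega+\omega'$. Each has norm at most $3\Gamma\sqrt k$. With $b=Y^\top w_0+Z^\top w+Z'^\top w'$,
$$\mathcal K=\mathbb E_{Z,Z'}\big[\mathbb E_\mu e^{b\cdot\mu}\big]\exp\Big(\frac{s^\top P_Ss-w\cdot w-w'\cdot w'}2\Big).$$
Up to an error of modulus at most $Ck\zeta/\delta$, the quantity $b\cdot b/d$ equals
$$w_0^\top P_Sw_0+w^\top Q_Sw+w'^\top Q_Sw'=w\cdot w+w'\cdot w'-s^\top P_Ss+2\omega^\top P_S\omega'.$$
Also $|b\cdot b|^2/d^3\le Ck^2\Gamma^4/d\le Ck$. By (F3) and (4),
$$\mathcal K(\omega,\omega')=e^{\omega^\top P_S\omega'}B(\omega,\omega'), \tag{6}$$
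where $B$ is entire and $|B|\le e^{Ck}$ on the polydisc of radius $\Gamma$.

**Step 5: extracting the coefficient.** Give polynomials in $z\in\mathbb R^n$ the inner product in which monomials are orthogonal and $\|z^\kappa\|^2=\kappa!$. A homogeneous polynomial of degree $i$ with symmetric coefficient tensor $A$ has squared norm $i!\|A\|_{\mathrm F}^2$. Two facts follow.

- The map $f(z)\mapsto f(Pz)$ is an orthogonal projection. In degree $i$ its rank is at most $\binom{r+i-1}i$.
- Symmetrization is a contraction, and trinomial coefficients of order $i$ are at most $3^i$. Hence $\|f_1f_2f_3\|\le3^{i/2}\|f_1\|\|f_2\|\|f_3\|$ for homogeneous factors of total degree $i$.

Let $v_i(z)=(Pz)_i$. For real $\omega,\omega'$ we have $\langle e^{\omega\cdot v},e^{\omega'\cdot v}\rangle=e^{\omega^\top P_S\omega'}$. So the coefficient of $\omega^\kappa\omega'^{\kappa'}$ in this exponential is $\langle v^\kappa,v^{\kappa'}\rangle/(\kappa!\kappa'!)$. Combining (5), (6) and Cauchy's estimates for $B$,
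$$\mathbb E_\mu\Big|\int F_{S,s}\,d\nu\Big|\le e^{Ck}\sum_{\kappa\le\mathbf m}\frac{\|v^\kappa\|}{\kappa!}\,\Gamma^{-|\mathbf m-\kappa|}.$$

For each $\kappa$, let $J=\{i:\kappa_i\ge2\}$ and $v^J=\prod_{i\in J}v_i$. Write $v^\kappa=(v^J)^2v^{\kappa'}$. The first fact gives $\|v^{\kappa'}\|\le\sqrt{\kappa'!}\le\kappa!$. The second then gives $\|v^\kappa\|/\kappa!\le3^{mj/2}\|v^J\|^2$.

Moreover $|\mathbf m-\kappa|\ge(m-1)(j-|J|)$, and there are $(m+1)^j$ indices $\kappa$. Therefore
$$\mathbb E_\mu\Big|\int F_{S,s}\,d\nu\Big|\le C^{mk}\sum_{J\subseteq S}\|v^J\|^2\,\Gamma^{(1-m)(j-|J|)}.$$
The multilinear monomials are orthonormal, and the $v^J$ are their projections. Hence, for $i\le k$,
$$\sum_{|J|=i}\|v^J\|^2\le\binom{r+i-1}i\le\frac{(r+k)^i}{i!}.$$
Summing over $S$ gives
$$V(\nu)\le C^{mk}\sum_{i\le j}\frac{(r+k)^i}{i!}\,\frac{(n\Gamma^{1-m})^{j-i}}{(j-i)!}\le C^{mk}\frac{N^j}{j!}.\qquad∎$$

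### Proof of Proposition 1

We may assume $k\le n$, since otherwise $e_k=0$. Let $A$ be a uniformly random subset of the rows. Two disjoint sets of total size $k$ fall in $A$ and $A^c$ respectively with probability $2^{-k}$. Therefore
$$e_k(y)=(2p)^k\,\mathbb E_A\sum_{j=0}^ke_{k-j}(u_A)\,e_j(h_{A^c}).$$

Fix $A$, $j$ and an $M$-bit map $\varphi$. The corresponding product contributes $\mathbb E[U\Psi]$ to the seminorm. Here the expectation is over independent $\mu$ and $X_A$, and
$$U=|e_{k-j}(u_A)|,\qquad\Psi=\sum_\sigma\big|\mathbb E_{X_{A^c}}[\mathbf 1\{\varphi=\sigma\}e_j(h_{A^c})]\big|.$$

For fixed $X_A$, the map $\varphi$ is still an $M$-bit function of $X_{A^c}$. So $\mathbb E\Psi\le H_j$, where $H_j=C^{mk}(a^mN)^j/j!$ is the bound of Lemma 3. By (2), we also have $\Psi\le\binom nja^{mj}\le n^jH_j$ pointwise. Hölder's inequality with $q=2\log n$ gives
$$\mathbb E[U\Psi]\le\|U\|_q\,n^{j/q}H_j\le e^k\|U\|_qH_j .$$

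Given $\mu$, the $u_i$ are independent centered Gaussian polynomials of degree less than $m$, with $\mathbb E_0u_i^2\le a^{2m}$. By (F2),
$$\|U\|_q\le\frac{(q^{m/2}a^m\sqrt n)^{k-j}}{\sqrt{(k-j)!}}.$$
Using $1/i!\le e^k/k^i$ and summing over $j$,
$$\|e_k(y)\|_M\le\Big[(Ca\sqrt q)^m\,p\big(\sqrt{n/k}+N/k\big)\Big]^k.$$
The constant term $3$ in $N/k$ is at most $3\sqrt{n/k}$, which completes the proof. ∎

### Proof of Theorem 2

Let $\rho=\sqrt{\log(1/p)/\log\lambda}$, so that $\Gamma\ge\lambda^{1+\rho}$. Let $m$ be the least even integer with $m\ge2+\rho$. For large $C_*$,
$$\Gamma^{m-1}\ge\lambda^{\rho^2}=1/p,\qquad(Ca\sqrt{\log n})^m\le\lambda^{m/2}\le\Gamma^2.$$

Take $k=\lfloor d/\Gamma^5\rfloor$. Then $k\ge d/(2\Gamma^5)\ge\Gamma/2$, and (1) holds. The hypotheses give
$$p^2n/k\le2\Gamma^{-7},\qquad pM/(\beta k)\le2\Gamma^{-3}.$$
The bracket in Proposition 1 is thus at most $6/\Gamma\le1/2$. Since
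$$y_te_{k-1}(y_1,\dots,y_{t-1})=e_k(y_1,\dots,y_t)-e_k(y_1,\dots,y_{t-1}),$$
the error in Lemma 1 is at most $2n2^{-k}\le e^{-\Gamma/4}$.

Apply Lemma 1 with $g(\mu,\sigma)$ equal to the conditional probability of $\mathcal E$. Given $\mu$, the $e_j(y)$ are orthogonal under the null and $\mathbb E_0y_i^2\le e^{a^2}$. Therefore
$$\mathbb E_0\Big(\sum_{j<k}e_j(y)\Big)^2\le(ne^{a^2})^k.$$
The likelihood ratio of the fresh row has second moment $e^{a^2}$. By Cauchy–Schwarz, the main term is at most
$$(ne^{a^2})^{(k+1)/2}\sqrt{\mathbb P_0(\mathcal E)}\le e^{k\Gamma}\sqrt{\mathbb P_0(\mathcal E)}\le e^{d/\Gamma^4}\sqrt{\mathbb P_0(\mathcal E)}.$$
For the last assertion, (F3) gives $\mathbb P_0(|\langle\hat\mu,\mu\rangle|\ge1/2)\le2e^{-d/8}$. ∎

### Proof of Theorem 3

Taking $C_0$ large makes $\ell$ and $D$ large. The condition $\Lambda\le D$ also implies $\log K\le\log^2D$.

**Step 1: a random stream.** Put $d=D/2$, $\alpha=100\varepsilon\le1$ and $K'=\lfloor(K-1)/2\rfloor$. Identify the alphabet with $[d]\times\{\pm1\}$. Let $\theta_0$ be uniform. For independent uniform unit vectors $\mu_1,\dots,\mu_{K'}$, let
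$$\theta_{j,\pm}(i,\xi)=\Phi(\pm\xi\alpha\sqrt d\,\mu_{j,i})/d,$$
where $\Phi$ is the standard normal distribution function. Each block independently has regime $\theta_0$ with probability $1/2$, and each $\theta_{j,\pm}$ with probability $1/(4K')$.

**Step 2: a fixed prediction misses.** We claim that every fixed distribution $\hat p$ satisfies
$$\mathbb P_{\mu_j}\big(\mathrm{TV}(\hat p,\theta_{j,\pm})\le3\varepsilon\big)\le2e^{-cd}. \tag{7}$$
By symmetry, take the sign $+$. Write $\mu_j=g/|g|$ with $g$ standard Gaussian, and put $w_i=\hat p(i,+)-\hat p(i,-)$. Then
$$\mathrm{TV}(\hat p,\theta_{j,+})\ge\frac12\sum_i\Big|w_i-\frac{2\Phi(\alpha\sqrt d\,\mu_{j,i})-1}d\Big|.$$
Each coordinate independently satisfies both $|g_i|\ge0.55$ and $w_ig_i\le0$ with probability greater than $0.29$. Outside probability $2e^{-cd}$, at least $d/5$ coordinates do so and $|g|\le1.1\sqrt d$. Each such coordinate contributes at least $(2\Phi(\alpha/2)-1)/d\ge\alpha/(3d)$ to the sum. Thus $\mathrm{TV}\ge\alpha/30>3\varepsilon$, which proves (7).

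Apply (7) to $\theta_0$ and to regimes with different indices $j$. Note also that $\mathrm{TV}(\theta_{j,+},\theta_{j,-})=2\,\mathrm{TV}(\theta_{j,+},\theta_0)$. This gives $\Delta>3\varepsilon$ outside probability $2K^2e^{-cd}$.

Next, $\alpha\sqrt d\le71$, so by (F3) all $|\alpha\sqrt d\,\mu_{j,i}|\le1/2$ outside probability $2Kde^{-cd}$. All symbol probabilities then lie in $[1/(2D),2/D]$. So the library has both required properties with probability at least $0.99$.

**Step 3: a block from one Gaussian row.** Put $q=\lceil2L/d\rceil$ and $a=\alpha\sqrt{dq}$. Since $L\ge\ell D$, we have $1\le a^2\le6\cdot10^4\,\ell$.

Let $x\sim N(z\mu_j,I)$ with $z\in\{0,\pm a\}$. For each coordinate $i$, draw auxiliary standard Gaussians $g_1,\dots,g_q$ with average $\bar g$. The $q$ *clones* $x_i/\sqrt q+g_t-\bar g$ are independent $N(z\mu_{j,i}/\sqrt q,1)$ variables.

Draw $L$ uniform coordinates, and emit each with the sign of its next unused clone. If its clones are exhausted, use the sign $+$. This procedure does not use $z$ or $\mu_j$. Unless exhaustion occurs, its output coincides, under a coupling, with a true block from $\theta_0$ or $\theta_{j,\pm}$. By Chernoff's bound, exhaustion occurs somewhere in the stream with probability at most $Rde^{-L/(3d)}\le0.01$.

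**Step 4: applying Theorem 2.** Run the learner on the simulated stream. Fix a block and condition on its regime being $\theta_{j,\pm}$. Also condition on:

- the learner's seed and the auxiliary randomness;
- all $\mu_{j'}$ with $j'\ne j$;
- the positions and rows of the earlier blocks that belong to those $j'$.

The remaining earlier rows follow Definition 3 with $\mu=\mu_j$ and $p=1/(K'+1)\in[1/K,2/K]$. The state entering the fixed block is computed from them by an $M$-bit algorithm, since the conditioned blocks can be absorbed into the update maps.

Take $n=\max\{R,3\}$, $\lambda=\ell^2$ and $\Gamma=\Lambda^{1/13}$. Since $\log n\le2\ell/C_0$, we have $\lambda\ge C_*a^2\log n$. Also $d/p^2\ge K^2D/8$, $d^2/p\ge KD^2/8$ and $\Gamma\ge8$. So all hypotheses of Theorem 2 hold.

The $L$ predictions in the fixed block are functions of the entering state and the block's row. Under the null they are independent of $\mu_j$. By (7) and Theorem 2, the probability that any of them is within $\varepsilon$ of the regime is at most
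$$e^{-\Gamma/4}+e^{d/\Gamma^4}\sqrt{2Le^{-cd}}\le0.01,$$
where we used $\log L\le\log(2\ell)+2\sqrt D$.

**Step 5: fixing the stream.** Each simulated block is unrecovered with probability at least $0.495$. Subtract the probabilities of exhaustion and of an unsuitable library. With probability at least $0.475$, the true block is then unrecovered and the library is suitable. By averaging, some suitable library and fixed schedule have $\mathbb E\,\mathrm{Cost}_\varepsilon\ge RL/3$. Pinsker's inequality gives the regret bound. ∎

### Proof of Corollary 1

Part 1 is Theorem 1. For part 2, choose $c>0$ with
$$26c+13\sqrt{2c}\le\min\{\eta,1/(2c_0)\}.$$
Take $\ell=K^c$, $\varepsilon=D^{-1/2}$ and $R=\lfloor K^{2-\eta}D\rfloor$. For large $D$ we have $\Lambda\le\min\{K^\eta,D\}$ and $RL\le(KD)^2$. Theorem 3 gives $A+BR\ge2K^cR/3$. If $B<K^c/3$, then $A\ge K^cR/3\ge K^{2-\eta}D$. ∎

### Proof of Theorem 4

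Let $d=D/2$ and let $\mu$ be uniform on $\{\pm1\}^d$. The two regimes are the uniform law $\theta_0$ and $\theta_\mu(i,\xi)=(1+\xi\mu_i/2)/D$.

The stream has $W$ windows. Each has $B=10^4MW^2$ slots of length $L=\lfloor4\sqrt d\rfloor$, followed by one symbol from $\theta_0$. One uniformly chosen slot per window, the *burst*, is drawn from $\theta_\mu$. All other slots are drawn from $\theta_0$.

Let $G_\mu$ be the likelihood ratio of a burst relative to a slot from $\theta_0$. A window has likelihood ratio $1+y$, where $y=B^{-1}\sum_{i\le B}(G_\mu(x_i)-1)$. Moreover,
$$\mathbb E_0(\mathbb E_\mu G_\mu)^2=\mathbb E\Big(1+\frac{\langle\mu,\mu'\rangle}{4d}\Big)^L\le e^{L^2/32d}\le e^{1/2}.$$

Represent the absolute values in $\|y\|_M$ by signs $\chi_\sigma(\mu)$, and put $g_\sigma=\mathbb E_\mu[\chi_\sigma(\mu)(G_\mu-1)]$. These $2^M$ functions are centered. They share the envelope $1+\mathbb E_\mu G_\mu$, whose $L^2$ norm is at most $2.3$. Symmetrization and the sub-Gaussian maximal inequality give
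$$\mathbb E_0\max_\sigma\frac1B\sum_ig_\sigma(x_i)\le2\cdot2.3\sqrt{2M\log2/B}\le6\sqrt{M/B}.$$
Hence $\|y\|_M\le6\sqrt{M/B}$. This bound also holds after conditioning on earlier null windows. By Lemma 1 with $k=1$, the joint law of $\mu$ and the state entering any window is within $6W\sqrt{M/B}=0.06$, in total variation, of a law under which they are independent.

Under that independent law, a prediction during the burst is independent of $\mu_i$ for the at least $d-L$ coordinates not yet seen in the burst. Outside probability $e^{-cd}$, at least $0.45d$ coordinates satisfy $\mu_i(\hat p(i,+)-\hat p(i,-))\le0$. This forces $\mathrm{TV}\ge0.45/4>1/10$.

Thus each burst is unrecovered with probability at least $0.94-Le^{-cd}\ge0.9$. Averaging gives a fixed stream with expected cost at least $0.9WL\ge2W\sqrt D$.

For the upper bound, mix uniformly over $\mathcal Q^2$, and mix over label sequences with switching probability $1/T$. The true label sequence has prior mass at least $T^{-2W}/(2e)$. The regret is therefore at most $2D\log(DT)+2W\log T+3$. ∎

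**Proof-status summary.** All numbered lemmas, theorems, the proposition and the corollary are proved above, using (F1)–(F3) and elementary concentration inequalities. The two algorithms in Remark 1 are known results and are not used in any proof.
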